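# The Price of Ignoring Rebinding in the Demodulation of Diffusion-based Molecular Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

A receiver that observes its ligand-receptor complexes can demodulate optimally by Bayesian filtering. Because this is expensive, Chou proposed a sub-optimal filter that replaces the estimated number of ligands by its prior mean, and so ignores rebinding. This paper asks how much that replacement can cost. We consider one binary symbol, sent by Poisson emission at one of two constant rates, in a finite medium with symmetric diffusion and some loss of molecules. We prove that, in every such medium, the worst-case ratio of the optimal to the sub-optimal error exponent is exactly $\Gamma(\rho)/(1-p)$. Here $\rho$ is the ratio of the emission rates, $p$ is the receptor occupancy at the decision threshold, and $\Gamma$ is an explicit function with $\Gamma(1+)=2$. The worst case is taken over the signal level, the speed of the binding reactions and the number $M$ of receptors. For fixed $M$ and $\rho\to1$, the worst-case ratio tends to $2+2p/(M(1-p))$. The proofs give closed-form bounds on both exponents for the non-linear binding model, valid for every finite number of receptors and every signal level.

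## 1 Introduction

In diffusion-based molecular communication, the receiver senses signalling molecules (ligands) through receptors that capture and later release them. Chou [1] modelled the transmitter, the medium and the receptors as one continuous-time Markov process (CTMP). He derived the maximum a posteriori (MAP) demodulator whose input is the history ${\cal B}(t)$ of the number of complexes.

The MAP demodulator needs ${\bf E}[n_R(t)\mid s,{\cal B}(t)]$, the expected number of free ligands at the receiver given the symbol $s$ and the history. To avoid this filtering problem, [1] substitutes the prior mean $\sigma_s(t)={\bf E}[n_R(t)\mid s]$. The resulting filter counts every binding as new evidence, even if the ligand has only just been released. The two demodulators performed almost identically in a three-voxel simulation, and the size of the difference between the two means was left open.

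This paper asks a worst-case question. *By what factor might the symbol have to be lengthened for the sub-optimal filter to be as reliable as the optimal one?* At small error rates, this factor is the ratio of the error exponents. We study it for the binary Amplitude Shift Keying (ASK) of [1], in a lossy medium and without inter-symbol interference (ISI). In this setting we make three contributions.

1. We prove a closed-form upper bound on the exponent of every demodulator, and a closed-form lower bound on the exponent of the sub-optimal filter (Theorem 1).
2. We determine the worst-case ratio exactly, and show that it is the same in every medium (Theorem 2). For emission rates in the ratio $2:1$ it is about $2.13/(1-p)$, where $p$ is the occupancy at the decision threshold.
3. We show that two competing approximations for the accuracy of concentration sensing by time averaging are, in this model, a rigorous lower bound and a rigorous upper bound (Proposition 1).

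Section 2 reviews earlier work and Section 3 sets up the model. Section 4 derives the main results, with the longer proofs in the appendices. Section 5 discusses consequences and Section 6 concludes.

## 2 Related work

We group earlier work into demodulators, sensing limits and methods.

**Demodulators.** The framework of [1] was extended to general receiver circuits in [2]. Approximations of the MAP filter were turned into molecular circuits in [3], [4], where their accuracy is assessed by simulation. Error exponents of optimal and simple detectors are compared in [5], for timing channels without reversible binding. We know of no earlier worst-case guarantee for the filter of [1].

**Sensing limits.** Berg and Purcell [6] estimated the error of measuring a concentration by averaging receptor occupancy. Bialek and Setayeshgar [7] included the binding kinetics by linearisation. Kaizu et al. [8] obtained a different formula by assuming that the other ligands are in equilibrium whenever one is released. The disagreement is reviewed in [9]. Berezhkovskii and Szabo [10] gave an approximate formula for $M$ receptors, and the factor $1+\theta$ below is known from their work.

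Endres and Wingreen [11] introduced maximum-likelihood sensing from the binding history. With rebinding, its accuracy has been evaluated approximately, for fast diffusion or slow binding [12].

Absorbing ligands is known to be more accurate than monitoring them [13]. For non-interacting ligands, the gap between an absorber and a surface monitor is a factor of two; see [14], [15]. Our constant $\Gamma(1+)=2$ has the same origin. The difference here is that both demodulators observe the same saturable receptors, and that the comparison covers large deviations and all reaction rates.

**Methods.** Adding reciprocal reaction and diffusion rates goes back to Collins and Kimball [16]. We use standard tools: the Feynman–Kac bound for additive functionals [17], the Donsker–Varadhan change of measure [18], and the variational formula for the asymptotic variance [19].

## 3 End-to-end model

### 3.1 Model assumptions

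**Transmission medium.** The medium is a finite connected set of voxels. A free ligand hops from voxel $i$ to voxel $j$ at rate $d_{ij}=d_{ji}$. It is lost from voxel $i$ at rate $\ell_i\ge0$, by degradation or through an absorbing boundary. At least one $\ell_i$ is positive. Define the symmetric positive definite matrix $L$ by
$$u^{\top}Lu=\sum_{i<j}d_{ij}(u_i-u_j)^2+\sum_i\ell_iu_i^2 .$$

**Transmitter.** The symbols $s=0,1$ are equally likely. During $[0,T]$, ligands are emitted into voxel ${\rm tx}$ as a Poisson process of rate $\kappa_s>0$. We write $\rho=\kappa_1/\kappa_0>1$. Initially there are no ligands, free or bound.

**Receiver.** Voxel $R\ne{\rm tx}$ contains $M$ receptors. The state of the CTMP is $(n,b)$, where $n_i$ counts the free ligands in voxel $i$ and $b$ counts the complexes. Binding occurs at rate $k_bn_R$, where $k_b=\lambda(M-b)$. Unbinding occurs at rate $\mu b$ and returns the ligand to voxel $R$. Both $\lambda$ and $\mu$ are positive. Let $U(t)$ and $V(t)$ count the bindings and unbindings up to time $t$.

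### 3.2 Arrivals and steady state

Let $h_i$ be the probability that a ligand in voxel $i$ ever visits $R$, and let $e_i$ be the $i$-th basis vector. Then $h_R=1$ and $Lh=k_De_R$, where $k_D=h^{\top}Lh$ is the diffusion-limited rate constant. The Cauchy–Schwarz inequality for $L$ gives
$$u^{\top}Lu\ge k_Du_R^2\quad\text{for all }u. \tag{1}$$

Put $c_s=\kappa_sh_{\rm tx}/k_D$. Ligands move independently until they first visit $R$. The first visits therefore form a Poisson process of intensity $c_sk_D\eta(t)$, where $\eta$ is the distribution function of the travel time from ${\rm tx}$ to $R$, given arrival. We have $\eta(t)>0$ for $t>0$, and $1-\eta(t)$ decays exponentially.

In the steady state for Symbol $s$, the $n_i$ and $b$ are independent. The $n_i$ are Poisson with mean vector $\kappa_sL^{-1}e_{\rm tx}$, so $n_R$ has mean $c_s$. The law of $b$ is
$$\pi_s={\rm Binomial}(M,p_s),\qquad p_s=\frac{\lambda c_s}{\lambda c_s+\mu}.$$
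Indeed, transport preserves this product law, and the two reactions are in detailed balance with it. The CTMP is irreducible and non-explosive, hence ergodic.

### 3.3 The two demodulators

The optimal demodulator maximises ${\bf P}[s\mid{\cal B}(T)]$. The sub-optimal demodulator of [1] maximises
$$Z_s(T)=\int_0^T\log\sigma_s(t)\,dU(t)-\int_0^Tk_{b(t)}\,\sigma_s(t)\,dt. \tag{2}$$
Their error exponents $E_{\rm opt}$ and $E_{\rm sub}$ are defined as $\liminf_{T\to\infty}-T^{-1}\log({\rm SER})$, where SER is the symbol error rate. All our upper bounds also hold for the $\limsup$.

The following notation is used throughout.

| Symbol | Definition | Meaning |
|---|---|---|
| $c_*$ | $(c_1-c_0)/\log\rho$ | Decision threshold of (2) |
| $p$ | $\lambda c_*/(\lambda c_*+\mu)$ | Occupancy at the threshold |
| $\theta$ | $p/(M(1-p))$ | Saturation parameter |
| $z_s$ | $c_s/c_*$ | Normalised signal level |
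| $\psi$ | $z_s-1-\log z_s$ | Normalised Poisson exponent |

Since $z_1-z_0=\log\rho$, the value of $\psi$ is the same for both symbols. We also define
$$\Gamma(\rho)=\frac{z_0-1-\log z_0}{(1-\sqrt{z_0})^2},\qquad z_0=\frac{\log\rho}{\rho-1}.$$

## 4 The loss of the sub-optimal demodulator

### 4.1 Main results

**Theorem 1.** *Under the assumptions of Section 3,*
$$E_{\rm opt}\le\psi c_*\left(\frac1{\lambda M(1-p)}+\frac1{k_D}\right)^{-1}, \tag{3}$$
$$E_{\rm sub}\ge(1-p)\left(\sqrt{c_*}-\sqrt{c_0}\right)^2\left(\frac1{\lambda M}+\frac1{k_D}\right)^{-1}. \tag{4}$$
*Consequently,*
$$\frac{E_{\rm opt}}{E_{\rm sub}}\le\Gamma(\rho)\,\frac{k_D+\lambda M}{k_D+\lambda M(1-p)}\le\frac{\Gamma(\rho)}{1-p}. \tag{5}$$
*As $\rho\downarrow1$, we also have*
$$E_{\rm sub}\ge\bigl(1-O(\rho-1)\bigr)\,\psi c_*\left(\frac1{\lambda M(1-p)}+\frac{2(1+\theta)}{k_D}\right)^{-1}, \tag{6}$$
*where the implied constant depends only on $M$ and $p$.*

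Now fix the medium, $M$, $\rho>1$ and $p\in(0,1)$. The free parameters are $c_*$ and $\lambda$, with $\mu=\lambda c_*(1-p)/p$. Define the worst-case loss
$${\cal L}_M(\rho,p)=\sup_{c_*>0,\ \lambda>0}\frac{E_{\rm opt}}{E_{\rm sub}}.$$

**Theorem 2.** *The following hold in every medium satisfying Section 3.1.*

*(a) For every $M$, we have $\Gamma(\rho)/(1-p^M)\le{\cal L}_M(\rho,p)\le\Gamma(\rho)/(1-p)$. In particular,*
$$\max_{M\ge1}{\cal L}_M(\rho,p)={\cal L}_1(\rho,p)=\frac{\Gamma(\rho)}{1-p}.$$

*(b) For every $M$, we have $\lim_{\rho\downarrow1}{\cal L}_M(\rho,p)=2(1+\theta)$.*

*(c) For every $M$, we have ${\cal L}_M(\rho,p)\ge\dfrac{\psi}{(z_1-1)(1-p)}$.*

### 4.2 Reduction to a reversible process

The end-to-end CTMP is generally not reversible, because ligands flow from the transmitter to the places where they are lost. However, the receptors depend on the source only through the times of first visits. This allows us to change the source.

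Fix $s$ and write $c=c_s$. The *reservoir process* has no transmitter. Instead, ligands are injected into each voxel $i$ at rate $c\ell_i$. This process is reversible for the law $\pi$ under which the $n_i$ are independent ${\rm Poisson}(c)$ variables and $b$ is independent of them with law $\pi_s$.

For a function $\varphi=\varphi(n,b)$, write
$$u_i=\varphi(n+e_i,b)-\varphi(n,b),\qquad\varphi_S=\varphi(n+e_R,b),\qquad\varphi_C=\varphi(n,b+1).$$
Using $(n_i+1)\pi(n+e_i,b)=c\,\pi(n,b)$, the Dirichlet form of the reservoir process is
$${\cal E}(\varphi)=c\sum_{n,b}\pi(n,b)\left[u^{\top}Lu+k_b(\varphi_S-\varphi_C)^2\right]. \tag{7}$$
Here and below, terms with a zero coefficient are omitted.

Let ${\bf P}^\pi$ and ${\bf P}^0$ denote the reservoir process started from $\pi$ and from the empty state. Let $\Pi_T$ be the product of $\eta(t)$ over all its jump times $t\le T$.

**Lemma 1.** *There is a constant $C$, independent of $T$, such that every event $B$ determined by ${\cal B}(T)$ satisfies*
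$$\pi(0,0)\,{\bf E}^0[1_B\Pi_T]\le{\bf P}[B\mid s]\le C\,{\bf P}^\pi[B].$$

We also replace (2) by the time-symmetric statistic
$$H_T=\frac{U(T)+V(T)}2-c_*\int_0^Tk_{b(t)}\,dt.$$

**Lemma 2.** *For either symbol and every $\varepsilon>0$, the probability that*
$$\left|\frac{Z_1(T)-Z_0(T)}{\log\rho}-H_T\right|>\varepsilon T$$
*decays faster than every exponential in $T$.*

Both lemmas are proved in Appendix A.

### 4.3 A guarantee for the sub-optimal filter

The next lemma reduces the whole medium to $M+1$ scalar inequalities.

**Lemma 3.** *Fix $s$ and let $c=c_s$. Suppose that $E>0$, $\alpha\in\mathbb R$ and $w_b\in(-1,k_D/k_b)$, $0\le b<M$, satisfy*
$$k_b\left(\alpha c_*-\frac{c\,w_b}{1-k_bw_b/k_D}\right)+\mu b\left(1-\frac{e^\alpha}{1+w_{b-1}}\right)\ge E,\qquad b=0,\dots,M. \tag{8}$$
*Then the error probability of (2), given Symbol $s$, has exponent at least $E$.*

*Proof.* Let ${\cal G}_\alpha$ be the reservoir generator with its off-diagonal reaction rates multiplied by $e^{\alpha/2}$ and with $\alpha c_*k_b$ subtracted from its diagonal. This is the Feynman–Kac operator for $e^{\alpha H_T}$, and it is symmetric with respect to $\pi$. For finitely supported $\varphi$, (1) and (7) give
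$$-\langle\varphi,{\cal G}_\alpha\varphi\rangle_\pi\ge\sum_{n,b}\pi(n,b)\Bigl[ck_D(\varphi_S-\varphi)^2+ck_b\bigl(\varphi_S^2+\varphi_C^2-2e^{\alpha/2}\varphi_S\varphi_C\bigr)+\alpha c_*k_b\varphi^2\Bigr].$$
Completing squares gives
$$\varphi_S^2+\varphi_C^2-2e^{\alpha/2}\varphi_S\varphi_C\ge-w_b\varphi_S^2+\Bigl(1-\frac{e^\alpha}{1+w_b}\Bigr)\varphi_C^2,$$
$$k_D(\varphi_S-\varphi)^2-k_bw_b\varphi_S^2\ge-\frac{k_bw_b}{1-k_bw_b/k_D}\,\varphi^2.$$
Apply these in turn, and re-index the $\varphi_C^2$ terms using $ck_b\pi(n,b)=\mu(b+1)\pi(n,b+1)$. The coefficient of $\pi(n,b)\varphi(n,b)^2$ becomes the left-hand side of (8). Hence $\langle\varphi,{\cal G}_\alpha\varphi\rangle_\pi\le-E\|\varphi\|_\pi^2$.

Kill the process when it leaves a finite set, and apply the spectral theorem to the resulting finite matrix. Letting the set grow, monotone convergence gives
$${\bf E}^\pi[e^{\alpha H_T}]\le e^{-ET}.$$
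By Jensen's inequality, $\alpha$ and ${\bf E}^\pi[H_T]=T(c-c_*){\bf E}^\pi[k_b]$ have opposite signs. So $\alpha>0$ for $s=0$ and $\alpha<0$ for $s=1$. Outside the exceptional event of Lemma 2, an error therefore implies $\alpha H_T\ge-|\alpha|\varepsilon T$. By Lemma 1 and Markov's inequality, this has probability at most $Ce^{(|\alpha|\varepsilon-E)T}$. Let $\varepsilon\downarrow0$. ∎

Appendix B gives two explicit solutions of (8), which prove (4) and (6).

### 4.4 A limit for every demodulator

We now prove (3). Call a ligand *fresh* if it has never been bound. Reveal to the receiver which bindings involve fresh ligands, together with the voxel counts of the ligands that are not fresh. This cannot increase the optimal SER. Let $F$ be the number of fresh bindings in $[0,T]$.

For a given enlarged observation, $k(t)=k_{b(t)}$ is a known function. The path density of the CTMP is then a product of two factors. One involves the non-fresh ligands and the unbindings, and does not depend on the emission rate. The other is the path density of independent ligands that are removed from $R$ at rate $k(t)$.

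At signal level $c$, the removal times in the latter system form a Poisson process of intensity $c\,k(t)m_R(t)$, where
$$\dot m=-Lm+\frac{k_D}{h_{\rm tx}}e_{\rm tx}-k(t)m_Re_R,\qquad m(0)=0.$$
Put $A=\int_0^Tk\,m_R\,dt$, and let ${\bf P}_*$ be the law of the enlarged observation at level $c_*$. Integrating out the fresh paths gives
$$\log\frac{d{\bf P}[\,\cdot\mid s]}{d{\bf P}_*}=F\log z_s-(z_s-1)c_*A=-\psi c_*A+(F-c_*A)\log z_s. \tag{9}$$

To bound $A$, let $m^\infty=(k_D/h_{\rm tx})L^{-1}e_{\rm tx}$ and $u=m^\infty-m$. Then $0\le m\le m^\infty$, $m_R+u_R=1$ and
$$\dot u=-Lu+k\,m_Re_R.$$
Take inner products with $h$ and with $u$, integrate, and use (1):
$$k_D\int_0^Tu_R\,dt=A+O(1),\qquad\int_0^Tk\,m_Ru_R\,dt\ge k_D\int_0^Tu_R^2\,dt-O(1).$$
Since $A\le\lambda MT$, two applications of Cauchy–Schwarz yield, on every path,
$$A=\int_0^Tk\,m_R^2\,dt+\int_0^Tk\,m_Ru_R\,dt\ge\frac{A^2}{\int_0^Tk\,dt}+\frac{A^2}{k_DT}-O(1).$$
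Under ${\bf P}_*$, the ergodic theorem gives $T^{-1}\int_0^Tk\,dt\to\lambda M(1-p)$. Hence, almost surely,
$$\limsup_{T\to\infty}\frac AT\le\left(\frac1{\lambda M(1-p)}+\frac1{k_D}\right)^{-1}.$$
Also, $F-c_*A$ is a compensated counting process under ${\bf P}_*$, with variance $O(T)$. Finally,
$${\rm SER}\ge\frac12\,{\bf E}_*\Bigl[\min_s\frac{d{\bf P}[\,\cdot\mid s]}{d{\bf P}_*}\Bigr].$$
Substituting (9) proves (3). Dividing (3) by (4) gives (5). ∎

### 4.5 The worst case

The worst case is approached when ligands are scarce and the reactions are fast. The receptors then flicker, and the flickering reveals the total number of ligands in voxel $R$. A suitable demodulator can count almost every new arrival, even if the receptors are usually occupied. The filter (2) cannot.

In the next two lemmas, the medium, $M$, $\rho$ and $p$ are fixed. Then $p_s=z_sp/(z_sp+1-p)$ and $\pi_s$ are fixed too.

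**Lemma 4.** *Let $q$ be a strictly positive probability vector on $\{0,\dots,M\}$ with mean $Mp$. Fix $s$ and let $g=\sqrt{q/\pi_s}$. Then*
$$\limsup_{c_*\downarrow0}\ \sup_{\lambda>0}\frac{E_{\rm sub}}{k_Dc_*}\le z_s\sum_{b<M}\pi_s(b)\bigl(g(b+1)-g(b)\bigr)^2. \tag{10}$$

**Lemma 5.** $\displaystyle\liminf_{c_*\downarrow0}\ \liminf_{\lambda\to\infty}\frac{E_{\rm opt}}{k_Dc_*}\ge\psi$.

These are proved in Appendices C and D.

*Proof of Theorem 2.* The upper bound in (a) is (5). The upper bound in (b) follows from (3) and (6). By Lemmas 4 and 5, ${\cal L}_M$ is at least $\psi$ divided by the right-hand side (RHS) of (10). It remains to choose $s$ and $q$.

For (a), take $s=0$ and $q={\rm Binomial}(M,p)$. Then $g(b+1)=z_0^{-1/2}g(b)$, and the RHS of (10) equals $(1-\sqrt{z_0})^2(1-p^M)$.

For (b), take $s=0$ and put $\zeta=1-z_0$, so that $\psi=\zeta^2/2+O(\zeta^3)$. We use two identities for $b\sim{\rm Binomial}(M,p)$:
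$${\rm Cov}(b,f(b))=p\,{\bf E}\bigl[(M-b)(f(b+1)-f(b))\bigr],\qquad{\bf E}[(M-b)^2]=M^2(1-p)^2(1+\theta). \tag{11}$$
Let $g(b)$ be proportional to $1+y\sum_{j<b}(M-j)$. Since $p_0=p-p(1-p)\zeta+O(\zeta^2)$, the mean of $q=\pi_0g^2$ is
$$Mp-Mp(1-p)\zeta+2yp\,{\bf E}[(M-b)^2]+O(y^2+\zeta^2).$$
By the implicit function theorem, this equals $Mp$ for some $y=\zeta/(2M(1-p)(1+\theta))+O(\zeta^2)$. The RHS of (10) is then $\zeta^2/(4(1+\theta))+O(\zeta^3)$, as required.

For (c), take $s=1$ and $q=(1-\varepsilon)\pi_1+\varepsilon1_{\{b=0\}}$, where $\varepsilon=1-p/p_1=(1-p)(1-1/z_1)$. Only $b=0$ contributes to (10), and
$$\pi_1(0)\bigl(g(0)-g(1)\bigr)^2\le\pi_1(0)\bigl(g(0)^2-g(1)^2\bigr)=\varepsilon.$$
The RHS of (10) is therefore at most $(1-p)(z_1-1)$. ∎

## 5 Properties of the loss

### 5.1 Impact of the amplitude ratio and the binding rate

The function $\Gamma$ increases slowly from $2$, and $\Gamma(\rho)\sim\log\rho$ as $\rho\to\infty$. For the ratios simulated in [1], we have $\Gamma(2)\approx2.13$ and $\Gamma(5)\approx2.34$. Even $\Gamma(100)$ is only about $3.44$.

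For close amplitudes, (3) and (6) give
$$\frac{E_{\rm opt}}{E_{\rm sub}}\le\bigl(1+O(\rho-1)\bigr)\,\frac{k_D+2(1+\theta)\lambda M(1-p)}{k_D+\lambda M(1-p)}.$$
The sub-optimal filter is then nearly optimal if $\lambda M\ll k_D$, that is, if a released ligand rarely binds again.

### 5.2 Impact of the number of receptors

Theorem 2(b) shows that many receptors remove the saturation penalty for vanishingly close amplitudes, leaving a factor of $2$. Theorem 2(c) shows that they cannot remove it at a fixed amplitude ratio. There, ${\cal L}_M$ is of order $1/(1-p)$ uniformly in $M$. The errors used in the proof of (c) are rare periods in which no ligand arrives and all receptors become free.

### 5.3 Concentration sensing by time averaging

Consider one constant emission rate in the steady state. In this subsection, $c={\bf E}[n_R]$, $p=\lambda c/(\lambda c+\mu)$ and $\theta=p/(M(1-p))$. The usual measure of the relative sensing error of time averaging [9] is $v/T$, where
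$$v=\frac1{(Mp(1-p))^2}\lim_{T\to\infty}\frac1T{\rm Var}\int_0^Tb(t)\,dt.$$

**Proposition 1.** *For every medium and receiver satisfying Section 3.1,*
$$\frac2{c\lambda M(1-p)}+\frac2{ck_D}\le v\le\frac2{c\lambda M(1-p)}+\frac{2(1+\theta)}{ck_D}.$$

*Proof.* The stationary process $b(t)$ has the same law as in the reservoir process (Appendix A). For a stationary reversible process, the limit above equals $2\sup_\varphi{\rm Cov}_\pi(b,\varphi)^2/{\cal E}(\varphi)$ [19].

For the lower bound, take $\varphi=b+y\,h^{\top}n$. The covariance is $Mp(1-p)$, and ${\cal E}(\varphi)=ck_Dy^2+c\lambda M(1-p)(1-y)^2$. Minimise the latter over $y$.

For the upper bound, (1) and (7) imply
$${\cal E}(\varphi)\ge c\sum_{n,\,b<M}\pi(n,b)\frac{(\varphi_C-\varphi)^2}{1/k_D+1/k_b}.$$
By (11), ${\rm Cov}_\pi(b,\varphi)=p\sum\pi(n,b)(M-b)(\varphi_C-\varphi)$. Cauchy–Schwarz gives
$${\rm Cov}_\pi(b,\varphi)^2\le{\cal E}(\varphi)\,\frac{p^2}c\,{\bf E}\Bigl[\frac{(M-b)^2}{k_D}+\frac{M-b}\lambda\Bigr],$$
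and (11) completes the proof. ∎

For $M=1$, the upper bound is the formula of Kaizu et al. [8], with $k_D$ in place of the Smoluchowski rate constant. The lower bound is the formula of Bialek and Setayeshgar [7], up to their convention for the receptor geometry [12]. The ratio of the two bounds is at most $1+\theta$.

## 6 Conclusions and future work

For one binary ASK symbol in a finite lossy medium, replacing the Bayesian filter by the prior mean reduces the error exponent by a factor of at most $\Gamma(\rho)/(1-p)$. In no such medium can this factor be improved. The extremal sequences let $\lambda$ grow at a fixed voxel size, so sharpness is a statement about the CTMP of [1].

We have not determined ${\cal L}_M(\rho,p)$ exactly for $M>1$ at a fixed $\rho$. Time-varying emission, non-Poisson transmitters and ISI are also left for future work.

## Appendix A. Proofs of Lemmas 1 and 2

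**Lemma 1.** We construct ${\bf P}^\pi$ as follows. Inject ligands at all real times, and keep the receptors switched off until time $0$. Choose $b(0)$ independently with law $\pi_s$. Since $L{\bf 1}=\ell$, the state at time $0$ has law $\pi$. The first visits to $R$ form a Poisson process on $\mathbb R$ of rate $c\,\ell^{\top}h=ck_D$.

The same construction with the transmitter as the source gives the steady state of the original CTMP, with the same law of first visits. This proves the equality of laws used in Proposition 1.

Mark each first visit at a time $t>0$ independently with probability $1-\eta(t)$. Let $\Omega_T$ be the event that

- $b(0)=0$;
- no free ligand present at time $0$ has already visited $R$;
- no first visit in $(0,T]$ is marked.

These conditions are independent of each other and of the unmarked first visits after time $0$. Since $\int_0^\infty(1-\eta)\,dt<\infty$, the probability of $\Omega_T$ is bounded below uniformly in $T$.

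Given $\Omega_T$, the receptors start empty and are fed by first visits of intensity $ck_D\eta(t)$, as in the original model. Hence ${\bf P}[B\mid s]={\bf P}^\pi[B\mid\Omega_T]$, which gives the upper bound.

For the lower bound, use ${\bf P}[B\mid s]\ge{\bf P}^\pi[B\cap\Omega_T]$ and restrict to the empty initial state. Given the paths, the probability of no mark is the product of $\eta(t)$ over the first visits in $(0,T]$. This is at least $\Pi_T$. ∎

**Lemma 2.** The law of the original CTMP at any time is at most its stationary law divided by the stationary probability of the empty state. Ergodicity and dominated convergence show that $\sigma_s(t)$ is bounded and tends to $c_s$.

For $t\le1$, a ligand that has arrived by time $t$ stays free in $R$ until then with probability at least $e^{-L_{RR}-\lambda M}$. Therefore
$$e^{-L_{RR}-\lambda M}\le\frac{\sigma_s(t)}{c_sk_D\int_0^t\eta}\le1,\qquad0<t\le1.$$
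As $\sigma_s$ is continuous and positive for $t>0$, the function $\log(\sigma_1/\sigma_0)$ is bounded on $(0,\infty)$. It tends to $\log\rho$.

Also $0\le U-V\le M$. So, for each $\varepsilon'>0$, there are $C'$ and $t'$ such that the difference in the lemma is at most
$$C'\bigl(1+V(t')\bigr)+\varepsilon'\bigl(V(T)+T\bigr).$$
The variable $V(t)$ is stochastically dominated by a ${\rm Poisson}(\mu Mt)$ variable. The Poisson tail bound gives an exponential decay rate that tends to infinity as $\varepsilon'\downarrow0$. ∎

## Appendix B. Proofs of Equations (4) and (6)

**Equation (4).** Put $a_s=1-\sqrt{z_s}$, $\beta=k_D/(k_D+\lambda M)$ and $y=\beta a_0^2$. Note that $a_1<0<a_0<1$. For Symbol $s$, choose
$$w_b=w=\frac{\beta a_s}{1-\beta a_s},\qquad e^\alpha=(1+w)(1-py).$$
This is admissible, since $w>-1$ and $1-\lambda Mw/k_D=(1-a_s)/(1-\beta a_s)>0$. The function $k\mapsto w/(1-kw/k_D)$ is increasing on $[0,\lambda M]$. Hence the left-hand side of (8) is at least
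$$k_bc_*\bigl[\gamma_s+\log(1-py)\bigr]+\mu bpy,\qquad\gamma_s=-\log(1-\beta a_s)-\beta a_s(1-a_s). \tag{12}$$

We claim that $\gamma_s\ge-\log(1-y)$. For $x<1$, define the positive increasing function
$$\chi(x)=\int_0^1\frac{t\,dt}{1-xt},\qquad\text{so that}\quad-\log(1-x)=x+x^2\chi(x).$$
Then $\gamma_s=\beta a_s^2+\beta^2a_s^2\chi(\beta a_s)$. Since $\beta a_0\ge y$, we get $\gamma_0\ge y+y^2\chi(y)=-\log(1-y)$.

Next, $\psi=a_s^2(1+2\chi(a_s))$ for both symbols, which forces $a_1^2\ge a_0^2$. Using $\chi(\beta a_1)\ge\chi(a_1)$ and $\chi(\beta a_0)\le\chi(a_0)$,
$$\gamma_1\ge\Bigl(\beta-\frac{\beta^2}2\Bigr)a_1^2+\frac{\beta^2\psi}2\ge\Bigl(\beta-\frac{\beta^2}2\Bigr)a_0^2+\frac{\beta^2\psi}2\ge\gamma_0.$$
This proves the claim.

The bracket in (12) is therefore at least $\log\frac{1-py}{1-y}\ge(1-p)y$. Since $\mu p=\lambda c_*(1-p)$, condition (8) holds for both symbols with $E=\lambda Mc_*(1-p)y$. This is the RHS of (4). ∎

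**Equation (6).** Fix $s$, and put
$$\zeta=1-z_s,\qquad\nu=\lambda/k_D,\qquad r=\frac1{1+2\nu M(1-p)(1+\theta)}.$$
Both $r$ and $\nu r$ are bounded in terms of $M$ and $p$. Choose $\alpha=r\zeta$ and $1+w_b=e^\alpha(1+\omega_b)$, with $\omega_b=O(r\zeta^2)$ specified below. Then $\nu w_b=O(|\zeta|)$, so the choice is admissible for small $|\zeta|$.

After division by $\lambda c_*$, the left-hand side of (8) expands as
$$f_b-(M-b)\omega_b+\frac{1-p}p\,b\,\omega_{b-1}+O(r|\zeta|^3), \tag{13}$$
where
$$f_b=(M-b)\Bigl(\zeta\alpha-\frac{\alpha^2}2-\nu(M-b)\alpha^2\Bigr)=O(r\zeta^2).$$
All implied constants depend only on $M$ and $p$.

Let $q={\rm Binomial}(M,p)$ and $\bar f=\sum_bq(b)f_b$. For $b<M$, define $\omega_b$ by
$$q(b)(M-b)\omega_b=\sum_{j\le b}q(j)(f_j-\bar f).$$
Since $q(b)\,b(1-p)/p=q(b-1)(M-b+1)$, expression (13) equals $\bar f+O(r|\zeta|^3)$ for every $b=0,\dots,M$. By (11), $\bar f=M(1-p)r\zeta^2/2$. For either symbol, $\zeta=O(\rho-1)$ and $\psi=\zeta^2/2+O(|\zeta|^3)$. Lemma 3 now gives (6). ∎

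## Appendix C. Proof of Lemma 4

The RHS of (10) is continuous in $q$. It therefore suffices to prove (10) when the mean of $q$ is strictly above $Mp$ for $s=0$, or strictly below $Mp$ for $s=1$. We treat $s=0$; the other case only reverses signs.

Extend $g$ linearly between integers, and as a constant on $[M,\infty)$. Define
$$\varphi(n,b)=g(b+h^{\top}n).$$
This function is bounded and bounded away from zero. Because $h_R=1$, it is unchanged by binding and unbinding.

Let ${\bf Q}$ be the reservoir process, started empty, with each rate from $\xi$ to $\xi'$ multiplied by $\varphi(\xi')/\varphi(\xi)$. It is ergodic, with stationary law proportional to $\pi\varphi^2$, and its reaction rates are unchanged. If $\bar b$ is its stationary mean of $b$, then ${\bf Q}$-almost surely
$$\frac{H_T}T\to\mu\bar b-\lambda c_*(M-\bar b)=(\mu+\lambda c_*)(\bar b-Mp).$$
With ${\cal G}$ the reservoir generator, the likelihood ratio on $[0,T]$ is
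$$\frac{d{\bf P}^0}{d{\bf Q}}=\frac{\varphi(\xi_0)}{\varphi(\xi_T)}\exp\int_0^T\frac{{\cal G}\varphi}\varphi(\xi_t)\,dt.$$
By the ergodic theorem, its logarithm divided by $T$ tends to $-{\cal E}(\varphi)/\|\varphi\|_\pi^2$ almost surely under ${\bf Q}$. Moreover, $\inf_T\Pi_T>0$ almost surely, because the number of jumps grows linearly and $1-\eta$ decays exponentially. Lemmas 1 and 2 therefore give
$$E_{\rm sub}\le\frac{{\cal E}(\varphi)}{\|\varphi\|_\pi^2}\qquad\text{whenever }\bar b>Mp.$$

None of $\bar b$, ${\cal E}(\varphi)$ and $\|\varphi\|_\pi$ depends on $\lambda$. As $c_*\downarrow0$, the event $n=0$ has $\pi$-probability tending to one. Hence $\|\varphi\|_\pi\to1$, and $\bar b$ tends to the mean of $q$. At $n=0$, the vector $u$ in (7) is $(g(b+1)-g(b))h$, and it is bounded elsewhere. Thus
$$\frac{{\cal E}(\varphi)}{c_s}\to k_D\sum_{b<M}\pi_s(b)\bigl(g(b+1)-g(b)\bigr)^2,$$
which proves (10). ∎

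## Appendix D. Proof of Lemma 5

We construct a demodulator that counts new arrivals. Fix a small $\delta>0$, and divide time into blocks of length $T_0=\delta/(k_Dc_*)$. Let $I_j=1$ if some ligand emitted during block $j$ reaches $R$ within that block, and $I_j=0$ otherwise. Given $s$, the $I_j$ are independent Bernoulli variables with mean
$$y_s=1-\exp\Bigl(-c_sk_D\int_0^{T_0}\eta\Bigr)\to1-e^{-\delta z_s}\qquad\text{as }c_*\downarrow0.$$

Below, $c_*$ is small, and constants $C$ do not depend on $c_*$ or $\lambda$. Write $|n|=\sum_in_i$, and call a state *clean* if $n=0$. Each clean state has stationary probability at least $1/C$. Domination by the stationary law gives
$${\bf E}|n(t)|\le Cc_*\quad\text{for all }t,\text{ from any clean state.} \tag{14}$$

**Step 1: reading the receiver voxel.** Start a block in a clean state. Fix $c_*$ and let $\lambda\to\infty$, so that $K=\mu/\lambda$ is fixed. The count $N=n_R+b$ is unchanged by the reactions.

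For fixed $N$, the reactions form a birth-death chain with generator $\lambda Q_N$ and stationary weights
$$\binom Mb\frac{N!}{(N-b)!}K^{-b},\qquad0\le b\le\min(M,N).$$
The ratio of the weights for $N+1$ and $N$ increases with $b$. So the stationary mean $\bar b_N$ is strictly increasing in $N$.

Choose $f$ with $Q_Nf(N,\cdot)=b-\bar b_N$. The number of ligands in the block is at most $M$ plus a Poisson variable whose mean does not depend on $\lambda$. We may therefore stop the process when this number exceeds a large constant, at an arbitrarily small cost in probability. Before stopping, $f$ and the transport rates are bounded, and the Dynkin martingale of $f$ has variance $O(\lambda)$. Doob's inequality gives
$$\sup_{t\le T_0}\Bigl|\int_0^t\bigl(b-\bar b_N\bigr)\,dt'\Bigr|=O(\lambda^{-1/2})\quad\text{in probability.}$$

Divide the block into $\lceil\lambda^{1/4}\rceil$ equal cells. On each cell, let $\hat N$ be the integer $j$ for which $\bar b_j$ is closest to the cell average of $b$, with any convention if this is undefined. The cell averages of $b$ and $\bar b_N$ differ by $O(\lambda^{-1/4})$ in probability, uniformly over the cells.

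With probability tending to one, $N$ has no jump in the first or last cell, and no two jumps in the same or adjacent cells. Hence, with probability tending to one, $\hat N$ has the same jumps as $N$, in the same order, each displaced by at most one cell.

**Step 2: rejecting returning ligands.** Let $\tau=c_*^{-1/2}$. Set $\hat I=1$ if $\hat N$ has an upward jump with no downward jump in the preceding $\tau$ time units of the block. Otherwise set $\hat I=0$. This rule uses only the observed $b(t)$.

Suppose the block starts clean, Step 1 succeeds, and the cells are shorter than $\tau/4$. Then $\hat I\ne I$ requires one of two events:

- a ligand leaves $R$ and returns more than $\tau/2$ later;
- a first visit occurs within $2\tau$ after a downward jump of $N$.

By (14), the expected number of downward jumps is at most $Cc_*T_0\le C$. Each causes the first event with probability at most $C/\tau$, since a free ligand has finite mean lifetime. Each causes the second with probability at most $2\tau c_sk_D$, since future first visits are independent of the past of $N$. Thus, from a clean state,
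$$\limsup_{\lambda\to\infty}{\bf P}[\hat I\ne I]\le C\sqrt{c_*}. \tag{15}$$

**Step 3: controlling repeated mistakes.** Let $x=L^{-1}{\bf 1}$, which has positive entries, and let $\Lambda=x^{\top}n+x_Rb$. The reactions leave $\Lambda$ unchanged, and its drift is $\kappa_sx_{\rm tx}-|n|$. For small $c_*$ and $n\ne0$, this drift is at most $-|n|/2\le-\Lambda/C$.

The expectation of $\Lambda(T_0)$ on paths that avoid clean states is therefore at most $e^{-T_0/C}\Lambda(0)$. On the other paths, apply (14) at the first clean state. From every initial state $(n,b)$, we obtain
$${\bf E}|n(T_0)|\le Cc_*(1+|n|). \tag{16}$$

Fix $a>0$. Let $D=1_{\{\hat I\ne I\}}$ and $\Phi(n)=1+e^a|n|$. For $c_*$ small enough and then $\lambda$ large enough, every initial state satisfies
$${\bf E}\bigl[e^{aD}\Phi(n(T_0))\bigr]\le2\Phi(n).$$
From a clean state, this follows from (14) and (15). From any other state, (16) bounds the left-hand side by $e^a+2Cc_*e^{2a}|n|\le2\Phi(n)$.

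Iterating over $J$ blocks from the empty state gives ${\bf E}[\exp(a\sum_jD_j)]\le2^J$. Hence, for $\varepsilon>0$,
$${\bf P}\Bigl[\sum_{j\le J}D_j\ge\varepsilon J\Bigr]\le e^{-J(a\varepsilon-\log2)}.$$

**Step 4: the decision.** Use $J=\lfloor T/T_0\rfloor$ blocks, and decide Symbol 1 if $\sum_j\hat I_j\ge\delta J$. For small $\delta$, and then small $\varepsilon$ and $c_*$, we have $y_0<\delta-\varepsilon$ and $y_1>\delta+\varepsilon$. By the Chernoff bound, the error exponent per block is at least
$$\min\bigl\{{\rm kl}(\delta-\varepsilon\,\|\,y_0),\ {\rm kl}(\delta+\varepsilon\,\|\,y_1),\ a\varepsilon-\log2\bigr\},$$
where ${\rm kl}$ is the binary relative entropy. Let $\lambda\to\infty$, $c_*\downarrow0$, $a\to\infty$ and $\varepsilon\downarrow0$, in that order. The limit in Lemma 5 is then at least
$$\min_s\ \delta^{-1}\,{\rm kl}\bigl(\delta\,\|\,1-e^{-\delta z_s}\bigr).$$
As $\delta\downarrow0$, this tends to $z_s-1-\log z_s=\psi$. ∎
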